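\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\reals}{\mathbf{R}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ex}{\mathbf{ex}}

\title{The Price of Data Compression in\\ Online Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the dynamic regret of Wasserstein distributionally robust optimization (DRO) with streaming data depends on the available memory.
For compression into $K$ clusters, Wang and Stellato bound the average regret against a one-step-ahead uncompressed oracle by the order of the ambiguity radius $\eps_T$, plus a clustering gap that does not vanish with the horizon $T$.
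We compress the stream into affine summaries instead.
For Lipschitz losses and decision sets that are finite unions of convex sets, we obtain regret $\tilde O(K^{-1}\sqrt{\eps_T/T}+T^{-3/4})$ with memory $\tilde O(K)$ per convex component, for every finite Wasserstein order.
For order $\infty$, the factor $K^{-1}$ becomes $K^{-1/2}$.
Lower bounds for all memory-limited algorithms show that the dependence on the horizon, radius, memory, order, and number of components is optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}
A decision-maker who receives data one point at a time can hedge against sampling error by solving, at each step, a Wasserstein DRO problem centered at the current empirical distribution, with a shrinking radius $\eps_t$ \citep{mek}.
This requires the entire history.
\citet{ws} replace the history by $K$ cluster means, and measure the loss by the average dynamic regret $R(T)$ against an uncompressed oracle that sees one more datapoint.
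Their main result (Theorem~4.3) states that, with high probability,
\begin{equation}\label{eq:old}
R(T)\le O(\eps_T)+O\big(W_1(\prob,\prob^K_\star)\big)+\delta,\qquad \eps_T\asymp\big(\log(\beta_T^{-1})/T\big)^{\min(p/d,1/2)}.
\end{equation}
Here $p$ is the Wasserstein order, $d$ the data dimension, $\beta_T$ a confidence parameter, $\delta$ the solver tolerance, and $\prob^K_\star$ the limiting clustered version of the data distribution $\prob$.

The first term in~\eqref{eq:old} decays slowly when $d$ is large.
The second does not decay at all, and is at least of order $K^{-1/d}$ when $\prob$ has a density \citep{gl}.
We ask how much of this loss is forced by limited memory.

\subsection{Our contributions}
Let the decision set be a union of $\nu$ convex sets. Put $\kappa=2$ for $p<\infty$ and $\kappa=1$ for $p=\infty$.
\begin{itemize}
\item {\it Regret without a clustering gap:}
With memory $\tilde O(K\nu)$, our algorithm achieves
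\begin{equation}\label{eq:new}
R(T)=\tilde O\Big(\sqrt{\frac{\eps_T}{K^{\kappa}\,T}}+T^{-3/4}\Big)
\end{equation}
with high probability (Theorem~\ref{thm:main}).
For $p=1$ and $d\ge3$, the bound $T^{-1/d}+K^{-1/d}$ thus becomes $K^{-1}T^{-1/2-1/(2d)}+T^{-3/4}$.
\item {\it The optimal memory--regret trade-off:}
No algorithm with the same number of bits improves on~\eqref{eq:new} by more than logarithmic factors, until it can store almost the whole stream (Theorem~\ref{thm:lower}).
The first term is the cost of following a moving radius, and is our main subject.
The second is a floor that does not involve the radius.
\item {\it A separation between Wasserstein orders:}
Additional memory reduces the first term as $1/K$ for every finite order, but only as $1/\sqrt K$ for order $\infty$.
\item {\it Mixed-integer decisions:}
The regret depends only logarithmically on $\nu$.
The memory is linear in $\nu$, and the lower bound shows that this is necessary.
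\end{itemize}
Unlike~\eqref{eq:old}, our result requires a finite union of convex sets, and a loss that is Lipschitz in the decision.
\citet{ws} make the latter assumption only for their subgradient method, whose bound retains the gap.
Our memory also grows polylogarithmically with $T$.
On the other hand, we need no piecewise concavity in the uncertain parameter.

\subsection{Related work}
\paragraph{Online learning and DRO}
\citet{aigner} treat ambiguity sets that evolve on a fixed finite set of scenarios.
\citet{chen} take one subgradient step per observation, using all past data and a fixed radius.
They obtain the rate $\tilde O(T^{-\min(1/d,1/(2p))})$ against the population DRO optimum.
Stochastic gradient methods on the dual problem \citep{bmz} use little memory, but also target the population problem with a fixed radius.

\paragraph{Scenario reduction and coresets}
Clustering \citep{mro}, DRO coresets \citep{huang}, and streaming coresets \citep{kl} approximate the objective at every decision.
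Their error is governed by the size of the summary, and does not decrease as data accumulate.
Our summaries need to be accurate only at nearly optimal decisions.

\paragraph{Optimization with streaming data}
We use several known ideas.
Correcting a stored linearization with fresh samples is the variance reduction of \citet{jz}, applied to streams with smooth, strongly convex objectives by \citet{frostig}.
\citet{cly} observed that Bregman divergences, being nonnegative, concentrate multiplicatively.
Our mixtures of cuts are accuracy certificates in the sense of \citet{nor}.
Refining an estimate ever closer to a deadline is inspired by the streaming median algorithm of \citet{mv}.
Lemma~\ref{lem:ties} combines the anti-concentration approach to stability of \citet{cr} with the subsampling argument of \citet{mmw}.
Our lower bound hides random signs in orthogonal functions on a hypercube, as do \citet{lww}.

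\subsection{Notation}
For a function $H$, let $\ex H=H-\min H$ be its {\it excess}, where the minimum is over the whole domain.
The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $C_p$ may depend on $p$.
The notation $\tilde O$ hides logarithms, the scale of the loss, and polynomial factors in the decision dimension $n$.
Time intervals consist of integers, and all minimizers and subgradients are selected measurably.

\section{The online stochastic problem}
Datapoints $u^1,u^2,\dots$ are drawn independently from an unknown distribution $\prob$ on a closed convex set $S\subseteq\reals^d$, equipped with a norm $\|\cdot\|$.
A decision $x\in\X\subseteq\reals^n$ has loss $f(u,x)$.
Fix a horizon $T\ge3$ and a failure probability $\beta\le1/2$.

\begin{assumption}\label{ass:f}
The set $\X$ is a union of $\nu$ compact convex components, and has Euclidean diameter $R_\X$.
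The loss is convex in $x$ on each component, and satisfies
$|f(u,x)-f(u',x')|\le L\|u-u'\|+L_x\|x-x'\|_2$ on $S\times\X$.
\end{assumption}
\begin{assumption}\label{ass:tail}
We know $u_0\in S$ and $D$ such that $U=\{u\in S:\|u-u_0\|\le D\}$ has probability at least $1-\beta/(2T+2)$.
\end{assumption}
Assumption~\ref{ass:f} covers bounded mixed-integer convex sets and cardinality constraints.
Under the light-tail assumption of \citet{ws}, Markov's inequality allows $D=O(\log(T/\beta))$.

\subsection{DRO over time}
Let $\hat\prob_t$ be the empirical distribution of $u^1,\dots,u^t$.
For $p\in[1,\infty]$, the uncompressed objective is
$$F_t(x)=\sup\big\{\E_{\mathbf Q}[f(u,x)]:\ \mathbf Q\text{ is supported on }S,\ W_p(\hat\prob_t,\mathbf Q)\le\eps_t\big\}.$$
\begin{assumption}\label{ass:rad}
The radii $\eps_t>0$ are fixed in advance and nonincreasing, and $t\eps_t$ is nondecreasing.
\end{assumption}
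This includes shrinking schedules of the form in~\eqref{eq:old}.
The three assumptions hold throughout, and we write
$$B=LD+L_xR_\X+L\eps_1,\qquad \Lambda=n\log T+\log(\nu/\beta).$$

\subsection{Dynamic regret}
The decision $x_t$ is made after seeing $u^t$, and is evaluated on the next problem:
$$R(T)=\frac1T\sum_{t=1}^T\Big(F_{t+1}(x_t)-\min_{x\in\X}F_{t+1}(x)\Big).$$
This is the regret of \citet{ws} with one initial datapoint.
With $n_0$ initial points, their cumulative regret is part of ours at horizon $T+n_0$.

\section{Online algorithm for data compression}\label{sec:alg}
We divide time into {\it epochs} $(N,2N]$, with $N$ a power of two, and run a separate procedure for each.
For every {\it target} $t\in(N,2N]$, the procedure must nearly minimize $F_t$ before $u^t$ arrives.

\subsection{Dual form}
Duality turns $F_t$ into an empirical average.
Splitting the range of the multiplier into dyadic pieces keeps the constants bounded as the radius shrinks.

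\begin{lemma}[Dual form]\label{lem:dual}
Let $N\ge2$ and $v=L\eps_N/B\le1$.
There is a disjoint union $\W$ of at most $\nu\log_2N$ compact convex {\rm cells}, each of dimension at most $n+1$ and diameter at most $1$, with a map $x:\W\to\X$ and a function $\omega:\W\to[0,1]$ that is affine on each cell.
For $N\le t\le2N$, there are numbers $\rho_t\in[0,1]$ and losses $g_t:U\times\W\to[-1,1]$, convex and $1$-Lipschitz on each cell, with the following properties.
\begin{enumerate}
\item If $p<\infty$, then $g_t$ does not depend on $t$, and $0\le\rho_t-\rho_{t+1}\le v/N$.
\item If $p=\infty$, then $\rho_t=0$, and $0\le g_{t+1}-g_t\le v/N$.
\item For data in $U$, the function $G_t=\frac1t\sum_{i\le t}g_t(u^i,\cdot)+\rho_t\omega$ satisfies
$$\ex F_t(x(w))\le C_pB\big(\ex G_t(w)+1/N\big),\qquad w\in\W.$$
\end{enumerate}
\end{lemma}

\subsection{Summaries and refinement}
Within epoch $N$, we replace the budget $K\ge1$ by the largest power of two not exceeding $\min(K,\sqrt N)$, and set
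$$\mu=vK^{-\kappa}+N^{-1/2},\qquad \theta=(N\mu)^{-1/2}.$$
Let $Q$ and $m_\star$ be the least powers of two with $Q\ge5(n+1)\log N$ and $m_\star\ge C_0\theta N$.
An epoch is {\it short} if $N<\max(N_0,Q^2)$, and in short epochs we play arbitrarily.
The absolute constants $C_0$ and $N_0$ are fixed in Appendix~\ref{app:upper}.
In all other epochs, $\max(Q,K)\le\sqrt N\le m_\star\le N/8$.

Fix a cell.
For an index $a\in[N,2N]$ and a point $z$ in the cell, the {\it tangent} $\ell_{a,z}(u,\cdot)$ is an affine minorant of $g_a(u,\cdot)$ that is exact at $z$ and has slope of norm at most $1$.
An {\it anchor} $\pi$ is a convex combination $\ell_\pi$ of at most $Q$ tangent maps with a common index.
A {\it summary} consists of an anchor $\pi$ and an affine function $A_i$, updated at each arrival by
$$A_i=A_{i-1}+\ell_\pi(u^i,\cdot).$$
It stands for the sum of all past losses, linearized at $\pi$.
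The datapoints themselves are discarded.

To {\it refine} a summary on a window $(s,s+m]$ with index $a$, we split the window into $Q$ consecutive batches of equal size, let $\mathcal C_1$ be the cell, and proceed as follows.
\begin{enumerate}
\item For $q=1,\dots,Q$, let $z_q$ be the centroid of $\mathcal C_q$, and let $e_q$ be the average of $\ell_{a,z_q}(u^i,\cdot)-\ell_\pi(u^i,\cdot)$ over batch $q$. Set
$$h_q=A_s/s+e_q+\rho_a\omega,\qquad \mathcal C_{q+1}=\{w\in\mathcal C_q:h_q(w)\le h_q(z_q)\}.$$
\item Choose a probability vector $\alpha$ that maximizes the minimum of $\sum_q\alpha_qh_q$ over the cell.
\item Replace $\ell_\pi$ by $\sum_q\alpha_q\ell_{a,z_q}$, and add $(s+m)\sum_q\alpha_qe_q$ to $A_{s+m}$.
\end{enumerate}
The {\it score} of the refinement is $\min_qh_q(z_q)$, and its {\it proposal} is a point $z_q$ attaining the score.

\begin{lemma}[Certificate]\label{lem:cert}
In every refinement of the schedule below, the score is at most $\sum_q\alpha_qh_q(w)+1/N$ for all $w$ in the cell.
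\end{lemma}

\subsection{Schedule}
For each power of two $m\in[m_\star,N/8]$, partition the epoch into intervals $(a,a+m/K]$, called the {\it nodes} of level $m$.
Under inclusion they form binary trees, with $8K$ roots at level $N/8$ and leaves at level $m_\star$.
We run the following in every cell.
\begin{itemize}
\item {\it Warm-up.}
Let $s_1$ be the least power of two with $s_1\ge\max(Q,N^{1/4})$.
At time $s_1$, each root $(a,a+N/(8K)]$ creates a summary with $A=0$ and an arbitrary tangent of index $a$ as anchor.
It refines this summary with index $a$ on the windows $(s,2s]$, for $s=s_1,2s_1,\dots,N/4$.
\item {\it Descent.}
At time $a-2m$, the node $(a,a+m/K]$ copies the current summary of its parent, or of its warm-up if it is a root.
It refines the copy with index $a$ on the window $(a-2m,a-m]$.
\end{itemize}
The parent's window ends by time $a-2m$, so this is well defined.
For a target $t$, we take the leaf containing $t$, let $w_t$ be its proposal of lowest score over all cells, and play $x_{t-1}=x(w_t)$.
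The horizon enters the algorithm only through $D$.

\begin{lemma}[Memory]\label{lem:mem}
Up to time $T$, the algorithm stores $O(K\nu n^2\log^4T)$ numbers.
With the rounding described in Appendix~\ref{app:upper}, each takes $O(\log T)$ bits.
\end{lemma}

\section{Online performance analysis}\label{sec:regret}
The rate has a simple explanation.
An anchor of level $m$ is computed for a dataset and a radius that differ slightly from those of the target.
We show that this mismatch leaves a linearization error of about $\mu m/N$ at good decisions.
The error is nonnegative, so about $m$ fresh points estimate it to within $\sqrt{\mu/N}$, at every level.

Throughout the three lemmas below, $\prob$ is supported on $U$, and $N\le T$ is an epoch that is not short.
The refinements leading to a target $t$, from the warm-up to the leaf, form a {\it chain} of stages $j=1,\dots,k$, with $k\le2\log_2N$.
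Stage $j$ has a window $(s_j,t_j]$ of length $m_j$ and an index $a_j<t$.
Neither $k$ nor $m_j$ depends on $t$.
Stage $j$ aims to minimize
$$H_j=\frac1{s_j}\sum_{i\le s_j}g_t(u^i,\cdot)+\rho_{a_j}\omega.$$
We call a number $\psi_j=\psi_j(t)\ge0$ a {\it mismatch bound} if
\begin{equation}\label{eq:psi}
\tfrac13\ex G_t-\psi_j\le\ex H_j\le3\ex G_t+\psi_j,\qquad g_t-g_{a_j}\le\psi_j.
\end{equation}
The first lemma shows that errors add up along the chain without compounding.

\begin{lemma}[Error propagation]\label{lem:chain}
With probability at least $1-\beta/T^2$, for all targets and all mismatch bounds,
$$\ex G_t(w_t)\le\frac CN\sum_{j=1}^k\Big(\frac{\theta\,t_j^2}{m_j}\psi_j+\frac{\Lambda Q}\theta\Big).$$
\end{lemma}

To bound the mismatch, we show that near-ties between decisions with different sample losses are rare.
For a fixed target, let $\bar g_t=\E[g_t(u,\cdot)]$ and $Z_i=\sum_{i'\le i}(g_t(u^{i'},\cdot)-\bar g_t)$.
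Let $\sigma(w,w')$ be the standard deviation of $g_t(u,w)-g_t(u,w')$.

\begin{lemma}[Near-ties]\label{lem:ties}
Let $H$ be a deterministic continuous function on $\W$, let $1\le i\le2N$ and $r\ge1$ be integers, and let $w^0$ minimize $H+Z_i$. Then
$$\E\max_{w\in\W}\Big[\tfrac14\sqrt r\,\sigma(w,w^0)-\ex(H+Z_i)(w)\Big]\le1+Cr\sqrt{\Lambda/i}.$$
\end{lemma}

This controls the effect of new data.
The effect of the radius is of second order when $p<\infty$, because the optimal value is concave in $\eps_t^p$.
It is of first order when $p=\infty$, which explains the exponent $\kappa$.

\begin{lemma}[Average mismatch]\label{lem:stab}
With probability at least $1-\beta/T^2$, there are mismatch bounds such that, for every stage $j$,
$$\frac1N\sum_{t\in(N,2N]}\frac{t_j^2}{m_j}\psi_j(t)\le C\Lambda^{3/2}\log(T/\beta)\,N\mu.$$
\end{lemma}

Combining these lemmas gives our main result.

\begin{theorem}[Dynamic regret bound]\label{thm:main}
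Let $p\in[1,\infty]$ and $K\ge1$.
The algorithm of Section~\ref{sec:alg} retains $O(K\nu n^2\log^5T)$ bits between time steps and, with probability at least $1-\beta$,
$$R(T)\le C_p\,\Lambda^2\log^3(T/\beta)\left(\sqrt{\frac{BL\,\eps_T}{K^\kappa\,T}}+\frac B{T^{3/4}}\right).$$
\end{theorem}
Since $R(T)\le B$ always, taking $\beta=1/T$ gives the same bound in expectation.

\section{Limits of data compression}\label{sec:lower}
An {\it $M$-bit algorithm} retains a state in $\{0,1\}^M$ between time steps.
Its new state and its decision $x_t$ are arbitrary functions of $t$, the old state, the datapoint $u^t$, and a random seed independent of the data.
It may know $T$ and $\prob$.
This model includes clusterings, coresets, and sketches stored in finite precision.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $p\in[1,\infty]$ and $\eps_t=t^{-\gamma}$, with $0<\gamma\le1/2$.
Let $T$ be sufficiently large, depending on $\gamma$, and let $1\le\nu\le M\le T/\log^6T$.
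There is an instance with at most $\nu$ components, $S=[-1,1]^d$, $L=6$, and $n,d,B=O(\log T)$, on which every $M$-bit algorithm has
$$\E[R(T)]\ge\frac{c_\gamma}{\log^5T}\left(\sqrt{\frac{\eps_T}{(M/\nu)^\kappa\,T}}+\frac1{T^{3/4}}\right).$$
Its loss is a finite maximum of functions that are concave in $u$ and affine in $x$.
\end{theorem}

These instances belong to the class studied by \citet{ws}.
With $K\asymp M/(\nu n^2\log^5T)\ge1$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to logarithmic factors on the class of problems with $n,B=O(\log T)$.
In particular, the worst-case benefit of memory saturates at $K\approx(\eps_T\sqrt T)^{1/\kappa}$.

\section{Conclusions}
For convex and mixed-integer convex problems, a persistent performance gap is not an inherent cost of compression.
The cost of following the shrinking radius is $\sqrt{\eps_T/(K^\kappa T)}$, down to a floor of $T^{-3/4}$.
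Our results concern regret and memory: the algorithm uses exact tangents and centroids, and we have not tested it numerically.
The optimal rates for a fixed small dimension $n$, and for memory below $\nu$, are not settled here.

\begin{thebibliography}{99}\small
\bibitem[Aigner et~al.(2023)]{aigner} K.-M. Aigner et al. Data-driven distributionally robust optimization over time. {\it INFORMS J. Optim.}, 2023.
\bibitem[Blanchet et~al.(2022)]{bmz} J. Blanchet, K. Murthy, and F. Zhang. Optimal transport-based distributionally robust optimization: structural properties and iterative schemes. {\it Math. Oper. Res.}, 2022.
\bibitem[Caponnetto and Rakhlin(2006)]{cr} A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. {\it JMLR}, 2006.
\bibitem[Carmon et~al.(2023)]{cly} D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
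\bibitem[Chen et~al.(2026)]{chen} G. Chen, S. Fattahi, and S. Shafiee. Wasserstein distributionally robust online learning. arXiv:2602.20403.
\bibitem[Frostig et~al.(2015)]{frostig} R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. {\it COLT}, 2015.
\bibitem[Gao and Kleywegt(2023)]{gk} R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. {\it Math. Oper. Res.}, 2023.
\bibitem[Graf and Luschgy(2000)]{gl} S. Graf and H. Luschgy. {\it Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem[Gr\"unbaum(1960)]{gr} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. {\it Pacific J. Math.}, 1960.
\bibitem[Huang et~al.(2022)]{huang} R. Huang, J. Huang, W. Liu, and H. Ding. Coresets for Wasserstein distributionally robust optimization problems. {\it NeurIPS}, 2022.
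\bibitem[Johnson and Zhang(2013)]{jz} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. {\it NeurIPS}, 2013.
\bibitem[Karnin and Liberty(2019)]{kl} Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. {\it COLT}, 2019.
\bibitem[Li et~al.(2021)]{lww} Y. Li, R. Wang, and D. Woodruff. Tight bounds for the subspace sketch problem with applications. {\it SIAM J. Comput.}, 2021.
\bibitem[Mak et~al.(1999)]{mmw} W.-K. Mak, D. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. {\it Oper. Res. Lett.}, 1999.
\bibitem[McGregor and Valiant(2012)]{mv} A. McGregor and P. Valiant. The shifting sands algorithm. {\it SODA}, 2012.
\bibitem[Mohajerin Esfahani and Kuhn(2018)]{mek} P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. {\it Math. Program.}, 2018.
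\bibitem[Nemirovski et~al.(2010)]{nor} A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. {\it Math. Oper. Res.}, 2010.
\bibitem[Wang et~al.(2022)]{mro} I. Wang, C. Becker, B. Van Parys, and B. Stellato. Mean robust optimization. arXiv:2207.10820.
\bibitem[Wang and Stellato(2025)]{ws} I. Wang and B. Stellato. Fast online distributionally robust optimization via data compression. arXiv:2504.08097, version of August 2026.
\end{thebibliography}

\appendix
\section{Proofs of Section~\ref{sec:alg} and Section~\ref{sec:regret} results}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Subtract a constant so that $f(u_0,x_0)=0$ for some $x_0\in\X$.
Then $|f|+L\eps_1\le B$ on $U\times\X$.

Let $p<\infty$.
Strong duality \citep[Theorem~1]{gk} states that
$$F_t(x)=\min_{\lambda\ge0}\Big\{\lambda\eps_t^p+\frac1t\sum_{i\le t}\varphi(u^i,x,\lambda)\Big\},\qquad
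\varphi(u,x,\lambda)=\sup_{\zeta\in S}\big\{f(\zeta,x)-\lambda\|\zeta-u\|^p\big\}.$$
The function $\varphi\ge f$ is convex in $(x,\lambda)$ on each component, $L_x$-Lipschitz in $x$, and nonincreasing and lower semicontinuous in $\lambda$.
It is also $L$-Lipschitz in $u$.
Indeed, given $u,u',\zeta\in S$, let $\zeta'$ be the point of the segment $[u',\zeta]$ at distance $\min(\|\zeta-u\|,\|\zeta-u'\|)$ from $u'$.
Then $\|\zeta'-u'\|\le\|\zeta-u\|$ and $\|\zeta'-\zeta\|\le\|u-u'\|$.
Hence, on $U\times\X$, the function $\varphi$ is within $B$ of $\varphi_0(\lambda)=\varphi(u_0,x_0,\lambda)$, or both are infinite.

Since $F_t(x)\le\E_{\hat\prob_t}[f(u,x)]+L\eps_t\le B$, every optimal multiplier lies between
$$\lambda_-=\min\{\lambda\ge0:\varphi_0(\lambda)\le2B\}\qquad\text{and}\qquad\lambda_+=L\eps_{2N}^{1-p}.$$
For $\lambda\ge\lambda_-$ we have $-B\le\varphi\le3B$.
Consider the intervals $\lambda_-+\lambda_+[2^{-i},2^{1-i}]$, for $1\le i\le\log_2N$.
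The distance from each interval to $\lambda_-$ equals its length.
By convexity, the slope of $\varphi$ on it is therefore at most $4B$ divided by its length, in absolute value.

The cells are the products of a component and an interval, with $x$ divided by $2R_\X$ and $\lambda$ by twice the length of the interval.
In these coordinates $\varphi$ is $10B$-Lipschitz.
Let $x(w)$ be the original $x$-coordinate, and set
$$B'=10p2^pB,\qquad g_t=\varphi/B',\qquad \omega=\lambda/(2\lambda_+),\qquad \rho_t=2\lambda_+\eps_t^p/B'.$$
Assumption~\ref{ass:rad} gives $\eps_N\le2\eps_{2N}$ and $\eps_t-\eps_{t+1}\le\eps_N/N$.
Thus $\rho_t\le1$, and $\rho_t-\rho_{t+1}\le p2^pL\eps_N/(NB')\le v/N$.
Raising an optimal multiplier by at most $\lambda_+/N$ places it in one of the intervals, and increases the dual objective by at most $B'/N$.
So $B'\min G_t\le\min F_t+B'/N$, while $F_t(x(w))\le B'G_t(w)$.

For $p=\infty$, $F_t(x)$ is the empirical average of $\varphi_t(u,x)=\sup\{f(\zeta,x):\zeta\in S,\ \|\zeta-u\|\le\eps_t\}$.
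Convexity of $S$ gives $0\le\varphi_t-\varphi_{t+1}\le L(\eps_t-\eps_{t+1})$.
Take the components divided by $R_\X$ as cells, with $\omega=0$ and $g_t=(\varphi_t-L\eps_t)/B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Tangents are bounded by $2$, and a summary undergoes at most $2\log_2N$ refinements.
Hence $|A_s|\le Cs\log N$, and each $h_q$ varies by at most $C\log N\le N$ over the cell.
By the minimax theorem, it suffices to show that $\max_qh_q(w)$ is at least the score minus $1/N$, for each $w$.
This is clear if some $h_q$ is constant on the cell.

Otherwise, measure volume in the affine hull of the cell.
A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \citep{gr}.
Since $(1-1/e)^Q<N^{-2(n+1)}$, the set $w+N^{-2}(\mathcal C_1-w)$ has a point $w'$ outside $\mathcal C_{Q+1}$.
For some $q$ we then have $h_q(z_q)<h_q(w')\le h_q(w)+1/N$.
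\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mem}]
Only epochs with $N\le T^4$ have started by time $T$.
There are $O(\log T)$ of them, each with $O(\nu\log T)$ cells and $O(\log T)$ levels.
There are $8K$ roots.
Every other node of level $m$ is needed for at most $3m$ steps, and these nodes start $m/K$ steps apart.
So $O(K)$ nodes per level are active at once, each holding $O(Qn)=O(n^2\log T)$ numbers.

For the bit count, translate each cell to contain the origin.
Round the coefficients of every evaluated $\ell_\pi(u^i,\cdot)$ and $\ell_{a,z}(u^i,\cdot)$, and of the increment in step~3, to multiples of $N^{-2}$.
Each rounding changes a function by at most $1/N$ on the cell.
The coefficients of $A$ and $e_q$ then have $O(\log T)$ bits.
Query points, weights, and scores need not be stored, since they are determined by $(A_s,e_1,\dots,e_Q)$.
A node keeps this list for its current and previous refinements.
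The proof of Lemma~\ref{lem:cert} is unaffected, and the proof of Lemma~\ref{lem:chain} accounts for the rounding errors.
\end{proof}

\paragraph{Concentration}
For an anchor or tangent $\pi$ on the chain of a target $t$, define the {\it residual} $r_\pi=g_t-\ell_\pi$, and its mean $\bar r_\pi$ over $u\sim\prob$.
Since $g_t\ge g_a$ for $a\le t$, the residual lies in $[0,3]$.
Its variance is therefore at most $3\bar r_\pi$.

Apply Bernstein's inequality on a $(1/N)$-net of each cell, take a union bound, and extend to the cells by Lipschitz continuity.
The logarithm of the number of events is $O(\Lambda)$.
With probability at least $1-\beta/T^3$, the following hold for all targets, all intervals $I=(i,i']\subseteq(0,2N]$, all points $w,w'$, and all $\vartheta\in(0,1]$:
\begin{gather}
\|Z_{i'}\|_\infty\le C\sqrt{i'\Lambda},\qquad
|(Z_{i'}-Z_i)(w)-(Z_{i'}-Z_i)(w')|\le C\big(\sigma(w,w')\sqrt{|I|\Lambda}+\Lambda\big),\label{eq:c1}\\
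\Big|\sum_{\iota\in I}\big(r_\pi(u^\iota,w)-\bar r_\pi(w)\big)\Big|\le C\big(\vartheta|I|\,\bar r_\pi(w)+\Lambda/\vartheta\big).\label{eq:c2}
\end{gather}
In~\eqref{eq:c2}, $\pi$ ranges over the anchors and query tangents of the chain that are determined by time $i$.
There we condition on the first $i$ datapoints, and use $\sqrt{ab}\le\vartheta a+b/\vartheta$.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Assume~\eqref{eq:c2}, fix a target, and write
$$\Delta=\ex G_t,\qquad\theta_j=\theta t_j/m_j,\qquad\Gamma=\Lambda Q/\theta,\qquad\eta=\sum_{j\le k}(\theta_jt_j\psi_j+\Gamma).$$
The schedule gives $t_j\le2s_j$, $t_j\le s_{j+1}$, $t_{j+1}\le4t_j$, and $m_{j+1}\ge m_j/2$.
Hence $\theta_{j+1}t_{j+1}\le32\theta_jt_j$.
Since $\theta\le N^{-1/4}$, we have $s_1\le2\Gamma$ and, for $N_0$ large in terms of $C_0$,
$$\Theta=\sum_j\theta_j\le2\theta\log_2N+4\theta N/m_\star\le5/C_0\le1.$$

{\it Error of one cut.}
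Fix a cell.
Let $r_j$ be the residual of the anchor produced by stage $j$, with $r_0$ that of the initial anchor.
Let $r_{jq}$ be the residual of the $q$th query tangent of stage $j$, and put $e_j=\sum_q\alpha_{jq}e_{jq}$.
Note that $r_j=\sum_q\alpha_{jq}r_{jq}$.
Let $j(i)$ be the number of stages completed before $u^i$ arrives.
Summation by parts gives
$$\sum_{i\le s_j}\bar r_{j(i)}=s_j\bar r_{j-1}+\sum_{1\le l<j}t_l(\bar r_{l-1}-\bar r_l).$$
Expanding the definition of $A_{s_j}$, we obtain
\begin{align*}
s_j(h_{jq}+\bar r_{jq}-H_j)={}&\sum_{i\le s_j}\big(\bar r_{j(i)}-r_{j(i)}(u^i,\cdot)\big)+\sum_{1\le l<j}t_l(e_l-\bar r_{l-1}+\bar r_l)\\
&+s_j(e_{jq}-\bar r_{j-1}+\bar r_{jq})+E.
\end{align*}
Here $E$ collects the $s_1$ tangents omitted at the start and the rounding errors, so $|E|\le2s_1+Cj\le Cj\Gamma$.

By~\eqref{eq:c2} with $\vartheta=\theta_l$, the terms of the first sum with $j(i)=l-1$ contribute at most $C(\theta_lt_l\bar r_{l-1}+\Gamma)$ in absolute value.
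Next, $e_{lq}$ is an average of $r_{l-1}-r_{lq}$ over $m_l/Q$ fresh points, so
$$t_l|e_{lq}-\bar r_{l-1}+\bar r_{lq}|\le C\big(\theta_lt_l(\bar r_{l-1}+\bar r_{lq})+\Gamma\big).$$
This holds for every $q$, so it may be averaged with the data-dependent weights $\alpha_{lq}$.
Using $\theta_1t_1\bar r_0\le12\Gamma$, we find an absolute constant $C_1\ge1$, independent of $C_0$, such that
\begin{equation}\label{eq:cut}
|h_{jq}+\bar r_{jq}-H_j|\le C_1\theta_j\bar r_{jq}+\frac{C_1}{t_j}\Big(\sum_{1\le l<j}\theta_lt_l\bar r_l+j\Gamma\Big).
\end{equation}
Fix $C_0=210C_1$, so that $\Theta\le1/(42C_1)$, and then take $N_0$ sufficiently large.

{\it Induction.}
We claim that, on every cell and for every $j\ge1$,
\begin{equation}\label{eq:ind}
\bar r_j\le7\Delta+7\psi_j+36C_1\eta/t_j.
\end{equation}
If this holds before stage $j$, then~\eqref{eq:cut} gives
\begin{equation}\label{eq:cut2}
|h_{jq}+\bar r_{jq}-H_j|\le\tfrac12\bar r_{jq}+\tfrac16\Delta+8C_1\eta/t_j.
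\end{equation}
Let $z=z_{jq}$ be the proposal of the cell.
By~\eqref{eq:psi}, we have $\bar r_{jq}(z)\le\psi_j$ and $\ex H_j(z)\ge\Delta(z)/3-\psi_j$. Hence
\begin{equation}\label{eq:lo}
\text{score}\ge\min H_j+\tfrac16\Delta(z)-\tfrac52\psi_j-8C_1\eta/t_j.
\end{equation}
On the other hand, average~\eqref{eq:cut2} with the weights $\alpha_{jq}$, and apply Lemma~\ref{lem:cert} and~\eqref{eq:psi}.
Since $1/N\le2\eta/t_j$, every $w$ in the cell satisfies
\begin{equation}\label{eq:hi}
\text{score}\le\min H_j+\tfrac{19}6\Delta(w)+\psi_j-\tfrac12\bar r_j(w)+10C_1\eta/t_j.
\end{equation}
As $\Delta(z)\ge0$, these two inequalities prove~\eqref{eq:ind}.

Finally, let $j=k$.
Apply~\eqref{eq:lo} in the cell of $w_t$, and~\eqref{eq:hi} at a global minimizer of $G_t$, whose cell has a score at least as large.
This gives $\Delta(w_t)\le C(\psi_k+\eta/t_k)$.
Since $t_k\ge N/2$ and $\theta_k\ge1/(4C_0)$, the right side is at most $C\eta/N$.
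\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Let $V_i=\min(H+Z_i)$ and $Y=Z_{i+r}-Z_i$.
Let $w'$ attain the maximum in the statement. Then
$$V_{i+r}\le V_i+\ex(H+Z_i)(w')+\min\{Y(w^0),Y(w')\}.$$
Condition on the first $i$ datapoints.
The last term has mean $-\frac12\E|X|$, where $X=Y(w^0)-Y(w')$ is a sum of independent centered terms bounded by $4$.
With $b=\E X^2=r\sigma(w',w^0)^2$, we have $\E X^4\le3b^2+16b$.
H\"older's inequality gives $\E|X|\ge b/\sqrt{3b+16}\ge\sqrt b/2-2$.
The expectation in the statement is therefore at most $1+\E V_i-\E V_{i+r}$.

The function $Z_{i+r}$ equals $1+r/i$ times the average of the centered sums over all $i$-element subsets of the first $i+r$ datapoints.
By concavity of the minimum,
$$\E V_{i+r}\ge\E\min\big(H+(1+r/i)Z_i\big)\ge\E V_i-(r/i)\E\|Z_i\|_\infty.$$
Hoeffding's inequality on the net gives $\E\|Z_i\|_\infty\le C\sqrt{i\Lambda}$.
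\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
First consider a descent stage $j$ of level $m$.
Split the epoch into {\it blocks} $(s+2m,s+3m]$, where $s\ge3N/4$ is a multiple of $m$.
For a target $t$ in such a block, both $s_j$ and $t$ lie in $[s,s+3m]$.
Define the reference function $J_t=\bar g_t+Z_s/s+\rho_t\omega$, with minimizer $w^0$, and let $y_t=\rho_{a_j}-\rho_t\ge0$.

For $H\in\{G_t,H_j\}$ and the corresponding $i\in\{t,s_j\}$, the difference $H-J_t$ equals
$$\frac{Z_i-Z_s}i-\frac{i-s}{is}Z_s,$$
plus $y_t\omega$ when $H=H_j$.
On the event~\eqref{eq:c1}, and since $m\ge\sqrt N$, there is an absolute constant $C_2$ such that
$$|(H-J_t)(w)-(H-J_t)(w^0)|\le\tfrac12\ex J_t(w)+\psi,\qquad\psi=\phi_t+\chi_t+C\Lambda mN^{-3/2},$$
where
\begin{align*}
\phi_t&=\max_w\big[C_2\sqrt{m\Lambda}\,\sigma(w,w^0)/N-\tfrac14\ex J_t(w)\big],\\
\chi_t&=\max_w\big[y_t|\omega(w)-\omega(w^0)|-\tfrac14\ex J_t(w)\big].
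\end{align*}
It follows that $\frac12\ex J_t-\psi\le\ex H\le\frac32\ex J_t+2\psi$ for both choices of $H$.
So $5\psi$ is a mismatch bound if $p<\infty$.
If $p=\infty$, then $\chi_t=0$ and $5\psi+vm/(NK)$ is a mismatch bound.

{\it Effect of new data.}
Let $s'<s$ be a nonnegative multiple of $m$, and let $\E_{s'}$ denote expectation given the first $s'$ datapoints.
Apply Lemma~\ref{lem:ties} to the later datapoints, with $H=s(\bar g_t+\rho_t\omega)+Z_{s'}$, $i=s-s'$, and $r=\lceil(32C_2)^2m\Lambda\rceil$.
The maximum in that lemma is at least $4s\phi_t$, so
$$\E_{s'}[\phi_t]\le\frac{Cm\Lambda^{3/2}}{N\sqrt{s-s'}}.$$
Let $X_s\ge0$ be the average of $\phi_t$ over the block $(s+2m,s+3m]$.
It is determined by time $s$.
With $b=C\Lambda^{3/2}N^{-1/2}$, we have $X_s\le b$ and $\E_{s'}[\sum_{s>s'}X_s]\le b$.

We now argue as in Khas'minskii's lemma.
When the partial sums of the $X_s$ first exceed $3bi$, they are at most $3bi+b$.
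By Markov's inequality, they go on to exceed $3b(i+1)$ with conditional probability at most $1/2$.
Thus $\sum_sX_s>3bi$ has probability at most $2^{-i}$.
With probability at least $1-\beta/T^3$, we get
\begin{equation}\label{eq:phi}
\frac1N\sum_t\phi_t\le C\Lambda^{3/2}\log(T/\beta)\,mN^{-3/2}.
\end{equation}

{\it Effect of the radius, for $p<\infty$.}
Within a block, the function $V(\rho)=\min(\bar g_t+Z_s/s+\rho\omega)$, $\rho\in\reals$, does not depend on $t$.
It is concave with slopes in $[0,1]$, so the measure $\xi=-V''$ has mass at most $1$.
Resolving the absolute value shows that $4\chi_t$ is the larger of the two nonnegative numbers $V(\rho_t)-V(\rho_t\pm4y_t)\pm4y_t\omega(w^0)$.
Put $l=m/K$ and $y=vl/N\ge y_t$.
Bounding the larger number by the sum gives
$$4\chi_t\le2V(\rho_t)-V(\rho_t+4y_t)-V(\rho_t-4y_t)\le4y_t\,\xi([\rho_t-4y,\rho_t+4y]).$$
Fix $\rho$, and consider the targets in one residue class modulo $l$ that satisfy $|\rho_t-\rho|\le4y$.
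Since $a_j\ge t-l$, their intervals $[\rho_t,\rho_{a_j}]$ have disjoint interiors and lie in $[\rho-4y,\rho+5y]$.
Their lengths $y_t$ therefore sum to at most $9y$.
Summing over residue classes and integrating against $\xi$, we find that $\sum_t\chi_t\le9yl$ in each block.
There are $N/m$ blocks, so
\begin{equation}\label{eq:chi}
\frac1N\sum_t\chi_t\le\frac{9vm}{NK^2}.
\end{equation}

By~\eqref{eq:phi} and~\eqref{eq:chi}, the average of $\psi_j$ is at most $C\Lambda^{3/2}\log(T/\beta)\mu m/N$ for every $p$.
As $t_j\le2N$, the claim follows for descent stages.

A warm-up stage has the same index as the root stage.
By~\eqref{eq:c1}, their functions $H_j$ differ by at most $C\sqrt{\Lambda/s_j}$.
We may thus take $\psi_j=\psi_{\rm root}+C\sqrt{\Lambda/s_j}$, and the claim follows from $t_j^2/m_j=4s_j\le N$ and $\sqrt N\le N\mu$.
A union bound over the levels completes the proof.
\end{proof}

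\begin{proof}[Proof of Theorem~\ref{thm:main}]
The memory bound is Lemma~\ref{lem:mem}.
Let the algorithm treat any datapoint outside $U$ as $u_0$.
With probability at least $1-\beta/2$, the first $T+1$ datapoints lie in $U$.
Given this event, they are independent with law $\prob(\cdot\mid U)$, and for the analysis we continue the stream with this law.

Lemmas~\ref{lem:chain} and~\ref{lem:stab} then hold in all epochs $N\le T$ that are not short, with probability at least $1-\beta/2$.
Since $\theta N\mu=1/\theta=\sqrt{N\mu}$ and $Q\le C\Lambda$, they combine with Lemma~\ref{lem:dual} to give
$$\sum_{t\in(N,2N]}\ex F_t(x_{t-1})\le C_pB\Lambda^2\log^2(T/\beta)\sqrt{N\mu}.$$
The same holds in a short epoch, where the sum is at most $BN\le CB\Lambda^2$.
Finally, $N\eps_N\le T\eps_T$ gives $N\mu\le C(TL\eps_T/(BK^\kappa)+\sqrt T)$ in terms of the original budget $K$.
Sum over the $O(\log T)$ epochs and divide by $T$.
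\end{proof}

\section{Proof of the Section~\ref{sec:lower} result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We attach a hidden random sum to each vertex of a hypercube.
The radius and the later data select a vertex, and a good decision requires the sign of its sum.
Notation is local to this proof, and constants may depend on $\gamma$.
Let $l=\lceil\log_2T\rceil$ and $T_0=\lfloor T/l^2\rfloor$.
In Step~4 we choose integers $k',k''\ge0$ and a power of two $\varrho\le1/2$ such that, for a large constant $C_3$,
\begin{equation}\label{eq:par}
k=k'+k''\le l,\qquad 2^k\ge C_3Ml^2,\qquad 2^{k''}\le T^{2/3},\qquad\varrho T\ge l^4.
\end{equation}

{\it Step 1: hidden sums.}
A {\it site} is a point $y=(y',y'')\in\{\pm1\}^{k'}\times\{\pm1\}^{k''}$.
Let $j=\min(k,\log_2(1/\varrho))$.
A {\it pattern} is a function on sites given by the indicator of one value of the first $j$ coordinates, multiplied by the product of a subset of the remaining coordinates.
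The $2^k$ patterns are orthogonal, and each has mean square $2^{-j}$.

A datapoint has three independent parts: a uniform $\xi\in\{\pm1\}^{k'}$, a uniform sign $\tau$, and a function $\varsigma$ that is a uniform pattern with probability $2^j\varrho$ and zero otherwise.
At each site, $\varsigma(y)\ne0$ with probability $\varrho$.
Put $\Sigma_t(y)=\sum_{i\le t}\tau_i\varsigma_i(y)$ and $n_t(y)=\sum_{i\le t}|\varsigma_i(y)|$.
By Bernstein's inequality, with probability at least $1-T^{-2}$, all sites and all $t\le T$ satisfy
\begin{equation}\label{eq:good}
|n_t(y)-\varrho t|+|\Sigma_t(y)|\le C\sqrt{\varrho Tl},\qquad n_t(y)\le2\varrho T.
\end{equation}
For $y\in[-1,1]^k$ and $z\in[-1,1]$, define the convex function
$$q(y,z)=\max\Big\{0,\ \max_{\bar y:\,\varsigma(\bar y)\ne0}\big[1+\tau\varsigma(\bar y)z+\bar y^Ty-k\big]\Big\}\in[0,2].$$
Every site $\bar y$ has $\bar y^Ty-k=-\|y-\bar y\|_1$, and therefore
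\begin{equation}\label{eq:q}
q(\bar y,z)=|\varsigma(\bar y)|+\tau\varsigma(\bar y)z,\qquad q(\bar y,z)\le q(y,z)+|\varsigma(\bar y)|\,\|y-\bar y\|_1.
\end{equation}

{\it Step 2: selecting a site.}
The data select $y'_t=\operatorname{sign}\Xi_t$, where $\Xi_t=\sum_{i\le t}\xi_i$.
For $t\in[T/2,T]$, let $E_t$ be the event that every coordinate of $\Xi_t$ has modulus at least $c_1\sqrt T/l$, and $\|\Xi_{T_0}\|_1\le4\sqrt T$.
A simple random walk of at least $T/4$ steps takes each value with probability at most $C/\sqrt T$.
This fact and Markov's inequality give $\Pr(E_t)\ge1/2$ for small $c_1$.
The same fact shows that, given the first $T_0$ datapoints,
\begin{equation}\label{eq:unif}
\Pr(E_t,\ y_t'=y')\le2^{-k'}\exp\big(C(4\sqrt T+l)/\sqrt T\big)\le C2^{-k'}.
\end{equation}

The radius selects $y''$.
Assign to the points $y''\in\{\pm1\}^{k''}$ distinct times $t(y'')\in[5T/8,7T/8]$, spaced $h=\lfloor T/2^{k''+2}\rfloor$ apart.
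Set $y''_t=y''$ on the window $|t-t(y'')|\le h/8$.
These windows have equal size, and their union $\mathcal T\subseteq[T/2,T]$ has at least $cT$ elements.
On $[T/2,T]$, the radius decreases at a rate between $\gamma\eps_T/T$ and $3\gamma\eps_T/T$.

We construct a polytope of decisions $x''$, with $y''$ among the coordinates and one vertex above each point of $\{\pm1\}^{k''}$.
We also construct a function $\zeta(\eps,x'')$, affine in $x''$ and $1$-Lipschitz in $\eps$.
If $x_t''$ denotes the vertex above $y_t''$, they satisfy
\begin{equation}\label{eq:sel}
\zeta(\eps_t,x'')-\zeta(\eps_t,x''_t)\ge c_2\,\eps_T2^{-\kappa k''}\|y''-y''_t\|_1/l,\qquad t\in\mathcal T.
\end{equation}

For $p<\infty$, let $x''=(y'',a,a')$ range over the convex hull of the points $(y'',a_{y''},a_{y''}^2)$, where $a_{y''}=\eps_{t(y'')}/(2\eps_T)\in[0,1]$.
Put $\zeta=\eps_Ta'-\eps a$.
Its value at a vertex is $((\eps_{t(y'')}-\eps)^2-\eps^2)/(4\eps_T)$.
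In units of $h\gamma\eps_T/T$, the radius $\eps_t$ is within $3/8$ of $\eps_{t(y''_t)}$, and at least $7/8$ from every other $\eps_{t(y'')}$.
So every other vertex is worse by at least $c\eps_T4^{-k''}$.
This proves~\eqref{eq:sel} at the vertices, and both sides are affine on the polytope.

For $p=\infty$, let $x''=y''\in[-1,1]^{k''}$ and $\zeta=-c_2\eps_T2^{-k''}P(\eps)^Ty''/l$.
Here $P(\eps)$ equals $y_t''$ on the range of radii of each window, is linear between windows, and is constant beyond them.
Consecutive ranges are at least $c\eps_T2^{-k''}$ apart, so $\zeta$ is $1$-Lipschitz in $\eps$ for small $c_2$.
In this case~\eqref{eq:sel} holds with equality.

{\it Step 3: the DRO instance.}
The decision is $x=(y',x'',z)$, with $z\in[-1,1]$.
Encode each possible triple $(\xi,\tau,\varsigma)$ by a distinct $b\in\{\pm1\}^{d-1}$, with $d=O(l)$.
The corresponding datapoint is $u=(b,0)$, and we put $g_b(x)=q(y,z)-\xi^Ty'/l\in[-1,3]$.
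On $S=[-1,1]^d$ with the $\ell_1$ norm, write $u=(u',u_d)$ and define
$$f(u,x)=\max_b\big[g_b(x)+4(b^Tu'-d+1)\big]+5u_d+\zeta(u_d,x'').$$
The maximum is $4$-Lipschitz in $u'$, and equals $g_b(x)$ at $u'=b$.
The remaining terms have slope in $[4,6]$ with respect to $u_d$, and this slope is constant in $u_d$ when $p<\infty$.
A worst-case distribution therefore moves the last coordinate of every datapoint to $\eps_t$, so
$$F_t(x)=\frac1t\sum_{i\le t}g_{b_i}(x)+5\eps_t+\zeta(\eps_t,x'').$$
We may take $L=6$, $D=d$, and $L_x,R_\X=O(\sqrt l)$, so $B=O(l)$.
The loss is a finite maximum of the stated form.
For $p=\infty$, this follows by writing $\zeta$ as the maximum, over its intervals of linearity $I$, of the affine extension from $I$ minus $2\operatorname{dist}(u_d,I)$.

{\it Step 4: parameters.}
We arrange that, on $E_t$ and~\eqref{eq:good}, replacing $(y',x'')$ by $(y_t',x_t'')$ never increases $F_t$, for $t\in\mathcal T$.
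There are two cases, according to which term of the theorem is larger.

If $(M/\nu)^\kappa\le\eps_T\sqrt T$, let $k'=\lfloor\log_2\nu\rfloor$ and restrict $y'$ to $\{\pm1\}^{k'}$, which gives at most $\nu$ components.
Let $k''$ be least with $2^k\ge C_3Ml^2$, and let $\varrho$ be the largest power of two not exceeding $c_2\eps_T2^{-\kappa k''}/(4l)$.
Then $\varrho\ge c\eps_T(\nu/M)^\kappa/l^5$, and~\eqref{eq:par} holds for large $T$.
First move $x''$ to $x''_t$.
By~\eqref{eq:q}, this raises $\sum_{i\le t}q_i$ by at most $2\varrho T\|y''-y_t''\|_1$.
By~\eqref{eq:sel}, it lowers $t\zeta$ by at least as much.
Then, if $y'\ne y_t'$, move $y'$ to $y'_t$.
This lowers $-\Xi_t^Ty'/l$ by at least $2c_1\sqrt T/l^2$, and by~\eqref{eq:good} it raises $\sum_{i\le t}q_i$ by at most $C\sqrt{\varrho Tl}$.
The latter is smaller, since $\varrho\le CT^{-\gamma}$.

Otherwise, let $k'=l$ and $k''=0$, and let $y'$ range over $[-1,1]^l$, which gives one component.
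Let $\varrho$ be the largest power of two not exceeding $c_1/(2l^2\sqrt T)$.
Again~\eqref{eq:par} holds.
Moving $y'$ to $y_t'$ lowers $-\Xi_t^Ty'/l$ by at least $2\varrho T\|y'-y'_t\|_1$, which covers the increase allowed by~\eqref{eq:q}.

At the selected site $y_t=(y'_t,y''_t)$, the function $tF_t$ is affine in $z$ with slope $\Sigma_t(y_t)$.
So in both cases, on $E_t$ and~\eqref{eq:good}, every decision satisfies
\begin{equation}\label{eq:sign}
t\ex F_t(x)\ge|\Sigma_t(y_t)|+z\Sigma_t(y_t).
\end{equation}

{\it Step 5: the memory bottleneck.}
Let $\mathcal H$ be generated by the seed, all $\xi_i$ and $\varsigma_i$, the signs $\tau_i$ with $i>T_0$, and the state after time $T_0$.
It determines $x_{t-1}$, $y_t$, and $E_t$ for $t\in\mathcal T$.
Put $\hat\tau_i=\E[\tau_i\mid\mathcal H]$ and $\hat\Sigma=\sum_{i\le T_0}\hat\tau_i\varsigma_i$.
These depend only on the seed and the first $T_0$ datapoints.
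We have
$$\E[z\Sigma_t(y_t)\mid\mathcal H]\ge-|(\Sigma_t-\Sigma_{T_0})(y_t)|-|\hat\Sigma(y_t)|.$$
The pair $(E_t,y_t)$ is independent of the hidden sums, which have the same law at every site.
Writing $\Sigma_i$ for the sum at a fixed site, \eqref{eq:sign} gives
\begin{equation}\label{eq:split}
t\,\E[\ex F_t(x_{t-1})]\ge\tfrac12\big(\E|\Sigma_t|-\E|\Sigma_{t-T_0}|\big)-\E\big[\mathbf 1_{E_t}|\hat\Sigma(y_t)|\big]-2/T.
\end{equation}

For the first term, note that $\E|\Sigma_{i+1}|-\E|\Sigma_i|=\varrho\Pr(\Sigma_i=0)$.
As $\varrho\le1/2$, the characteristic function of $\Sigma_i$ is nonnegative, so $0$ is a most likely value.
Chebyshev's inequality then gives $\Pr(\Sigma_i=0)\ge c/\sqrt{\varrho T}$ for $i\le T$.
The first term is thus at least $c_3\sqrt{\varrho T}/l^2$, with $c_3$ absolute.

For the second term, condition on the seed and on all $\xi_i$ and $\varsigma_i$.
The signs are independent, so their mutual informations with the $M$-bit state sum to at most $M\log2$.
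Pinsker's inequality bounds the conditional mean of $\sum_{i\le T_0}\hat\tau_i^2$ by $2M$.
Let $J$ be the largest number of occurrences of one pattern up to time $T_0$.
Bounding $e^J$ by a sum over patterns gives $\E J\le2^{j-k+1}\varrho T_0+k$.
By orthogonality and the Cauchy--Schwarz inequality,
$$\E\Big[2^{-k}\sum_y\hat\Sigma(y)^2\Big]\le2^{-j}\,\E\Big[J\sum_{i\le T_0}\hat\tau_i^2\Big]\le CM\varrho\,(2^{-k}T_0+l)\le\frac{C\varrho T}{l^4}\Big(\frac1{C_3}+\frac1l\Big).$$
Here we used $2^{-j}\le2^{-k}+\varrho$, the bounds~\eqref{eq:par}, and $M\le T/\log^6T$.

If $t$ is uniform on $\mathcal T$, then $y''_t$ is uniform.
By~\eqref{eq:unif}, the average over $\mathcal T$ of the second term in~\eqref{eq:split} is therefore at most an absolute constant times the square root of the last display.
For large $C_3$ and $T$, this is at most $\frac12c_3\sqrt{\varrho T}/l^2$.
All terms of the regret are nonnegative, so
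$$\E[R(T)]\ge c\,l^{-2}\sqrt{\varrho/T}.$$
Substituting the two values of $\varrho$ from Step~4 proves the theorem.
\end{proof}

\end{document}
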